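\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Finitely Additive Expectations That Depend Only on Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fundamental Theorem of Prevision extends the integral with respect to a countably additive probability to a finitely additive expectation, possibly infinite, on all real-valued random variables. We ask when the extension can treat identically distributed random variables alike. It always can for discrete distributions whose point masses decay faster than every exponential, however large the values are. On an atomless space no exponential rate suffices. There we find, asymptotically as the decay becomes fast, the least number of exchanges that yield a sure loss when arbitrary payoff functions are allowed.

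We then fix a probability on the positive integers and ask for an extension that depends only on distributions. For geometric probabilities with ratio $r$, one exists if and only if $r$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. For probabilities proportional to $u_n2^{-g(n)}$, where the $u_n$ are independent and uniform on $[2,3]$ and $g$ is increasing and concave with $\liminf g(2x)/g(x)>1$, one exists almost surely if and only if $g(n)/\sqrt{n\log n}$ is unbounded.
\end{abstract}

\section{Introduction}

De Finetti (1974) showed that coherent previsions for bounded random variables can always be extended to further bounded random variables. Schervish, Seidenfeld and Kadane (2013) removed the boundedness assumption by admitting infinite previsions. Their Fundamental Theorem of Prevision implies that the integral on a probability space extends to a finitely additive expectation on all real-valued random variables. The extension is built one random variable at a time, and nothing in the construction requires two random variables with the same distribution to receive the same value. We study how far the theorem can be strengthened to include that requirement.

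It is known that the requirement cannot always be met. Simons (1977) proved that the mean of a sum of two random variables, when it exists, is determined by the marginal distributions. This fails for three summands. For example, Chen and Shepp (1983) found three symmetric Cauchy variables whose sum is a nonzero constant. Seidenfeld, Schervish and Kadane (2009) showed with St.~Petersburg gambles that coherence can forbid indifference between identically distributed random variables. Related constructions appear in Rubin and Sellke (1986), Puccetti, Rigo, Wang and Wang (2019) and Whitmeyer (2026). Fritz, Mu and Tamuz (2026) treat the different problem in which additivity is required only for independent summands.

The positive results known to us for three or more dependent summands restrict the sizes of the values. For instance, Puccetti et al.\ (2019, Proposition 2.4) assume that $xP(|X|>x)\to0$. The counterexamples, for their part, use a probability space chosen to carry the required couplings. Here we allow values of any size, and we also consider countable spaces that are given in advance.

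Section~\ref{sec:def} expresses the problem in terms of exchanges of identically distributed random variables. Section~\ref{sec:suff} proves the inequality behind our existence results and applies it to discrete distributions with superexponentially decreasing masses. Section~\ref{sec:book} shows that this condition is sharp on atomless spaces. It also shows that, for functions of variables whose masses have exponential decay rate $\delta$, the shortest sure loss uses $(2+o(1))\log(1/\delta)/\log\log(1/\delta)$ exchanges as $\delta\to0$. Section~\ref{sec:geom} settles the problem for every geometric probability on the positive integers. Section~\ref{sec:slow} finds the critical rate of decay for randomly perturbed probabilities that satisfy a regularity condition.

\section{Exchanges and Invariance}\label{sec:def}

Let $(\Omega,\mathcal A,P)$ be a countably additive probability space, and let $E$ denote the usual integral. Random variables are measurable and real-valued. An event and its indicator share a symbol, and $X\sim Y$ means that $X$ and $Y$ have the same distribution.

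\begin{definition}
A \emph{finitely additive expectation} is a map $L$ from the random variables to $[-\infty,\infty]$ such that $L(1)=1$, $X\le Y$ implies $L(X)\le L(Y)$, and
\[L(\alpha X+\beta Y)=\alpha L(X)+\beta L(Y)\]
unless the right side has the form $\infty-\infty$. Here $0\times\pm\infty=0$. We call $L$ an \emph{extension} if $L(Z)=E(Z)$ for all integrable $Z$. We call $L$ \emph{invariant} if $X\sim Y$ implies $L(X)=L(Y)$.
\end{definition}

By truncation and monotonicity, an extension also agrees with $E$ when the integral is $\infty$ or $-\infty$. Our nonexistence proofs use only the agreement of $L$ and $E$ on events.

We need the following special case of Theorem~2 and Lemma~6 of Schervish et al.\ (2013). It is obtained by assigning prevision $0$ to each member of $\mathcal G$ and prevision $c$ to each constant $c$.

\begin{proposition}\label{pro:ftp}
Let $\mathcal G$ be a linear space of random variables such that $\sup_\omega G(\omega)\ge0$ for all $G\in\mathcal G$. Then some finitely additive expectation vanishes on $\mathcal G$.
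\end{proposition}

\begin{definition}
An \emph{exchange} is a difference $X-Y$ with $X\sim Y$. It is \emph{fair} under $L$ if $L(X-Y)=0$. A list of $m$ exchanges is a \emph{book of length $m$} if its sum is everywhere at most some integrable $Z$ with $E(Z)<0$.
\end{definition}

If $X-Y$ is fair, then $L(X)=L(Y)$, even when these values are infinite. So an extension under which all exchanges are fair is invariant. An agent who accepts a book and also sells $Z$ for the price $E(Z)$ suffers a uniform sure loss.

\begin{example}\label{exa:book}
This St.~Petersburg book is taken from Puccetti et al.\ (2019, Example 2.6). Let $P(X=2^k)=2^{-k-1}$ for $k\ge0$, and let $B$ be an event of probability $1/2$ that is independent of $X$. Both $Y_1=2XB+B^c$ and $Y_2=2XB^c+B$ have the distribution of $X$, and $(X-Y_1)+(X-Y_2)=-1$.
\end{example}

\begin{lemma}\label{lem:book}
Let $\mathcal E$ be a set of exchanges that is closed under multiplication by real numbers. There is an extension under which all members of $\mathcal E$ are fair if and only if no finite list from $\mathcal E$ is a book.
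\end{lemma}

\begin{proof}
If the sum $F$ of some fair exchanges satisfies $F\le Z$ with $Z$ integrable, then $0=L(F)\le E(Z)$. Conversely, suppose that there is no book. Let $\mathcal G$ consist of all $F-Z$, where $F$ is a finite sum from $\mathcal E$ and $Z$ is integrable with mean $0$. If $F-Z\le-\epsilon<0$ everywhere, then $F\le Z-\epsilon$, which gives a book. So Proposition~\ref{pro:ftp} applies. The resulting $L$ vanishes on $\mathcal E$ and on $Z-E(Z)$ for every integrable $Z$.
\end{proof}

Our counterexamples are built from the following objects.

\begin{definition}
A \emph{tie} is a random variable with values in $\{-1,0,1\}$ that has mean $0$ and is not identically $0$. Its \emph{support} is the event on which it is nonzero. A random variable $T$ is \emph{symmetric} if $T\sim-T$.
\end{definition}

\begin{lemma}\label{lem:sym}
If countably many ties $H_s$ have disjoint supports, then $\sum_sc_sH_s$ is symmetric for all real $c_s$. If a finite sum of symmetric random variables is everywhere at least the indicator of an event of positive probability, then there is no invariant extension.
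\end{lemma}

\begin{proof}
The first claim follows from $P(H_s=1)=P(H_s=-1)$. If $L$ is invariant and $T$ is symmetric, then $L(T)=L(-T)=-L(T)$, so $L(T)=0$. Hence $L$ vanishes on finite sums of symmetric random variables. The second claim follows by monotonicity.
\end{proof}

\section{A Condition That Prevents Sure Loss}\label{sec:suff}

Discarding a small event can make finitely many exchanges bounded, but it destroys the equalities between their distributions. We restore those equalities by discarding a little more probability. The amount needed does not depend on the values of the random variables. The next result is an error bound of the kind introduced by Hoffman (1952), with a constant that comes from a standard determinant estimate.

\begin{lemma}\label{lem:repair}
Let $V$ be a random vector in $\mathbb Z^d$ with $E(V)=0$ and Euclidean norm $\|V\|\le R$, where $R\ge1$. For every event $B$ there is a random variable $W$ such that
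\[0\le W\le B,\qquad E(WV)=0,\qquad E(1-W)\le(2R)^dP(B^c).\]
\end{lemma}

\begin{proof}
If $d=0$ or $P(B)=0$, take $W=B$. Otherwise, let $v_1,\ldots,v_N$ be the vectors for which $\pi_i=P(B\cap\{V=v_i\})$ is positive. Then $b=\sum_i\pi_iv_i=-E(B^cV)$ satisfies $\|b\|\le RP(B^c)$. The set of $(y_1,\ldots,y_N)$ with
\[0\le y_i\le\pi_i,\qquad\sum_iy_iv_i=b\]
is nonempty and compact. Choose a member that minimizes $s=\sum_iy_i$. Let $W=1-y_i/\pi_i$ on $B\cap\{V=v_i\}$, and let $W=0$ elsewhere. Then $E(WV)=0$ and $E(1-W)=P(B^c)+s$. Since $(2R)^d\ge2$, it suffices to prove that
\begin{equation}\label{eq:s}
s\le\tfrac12(2R)^dP(B^c).
\end{equation}

Assume that $s>0$, and let $K$ be the convex hull of $\{v_i:y_i>0\}$. If $0$ were a convex combination of these vectors, we could subtract a small multiple of its weights from the $y_i$ and reduce $s$. So $0\notin K$. Let $z$ be the point of $K$ nearest to $0$. Write $z$ as a convex combination, with positive weights, of affinely independent vectors $u_0,\ldots,u_j$ from $\{v_i:y_i>0\}$. Then $z$ is also the point of their affine hull nearest to $0$. That hull therefore misses $0$, so the $u_i$ are linearly independent and $j\le d-1$.

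Consider the parallelepiped spanned by $u_0,u_1-u_0,\ldots,u_j-u_0$. Its squared volume is the Gram determinant of independent integer vectors, so its volume is at least $1$. The face spanned by the last $j$ vectors has volume at most $(2R)^j$, and the height over that face is $\|z\|$. Hence $\|z\|\ge(2R)^{1-d}$. Because $b/s\in K$, we have $s\le\|b\|/\|z\|$, which gives (\ref{eq:s}).
\end{proof}

\begin{lemma}\label{lem:nobook}
Let $X_j\sim Y_j$ for $j=1,\ldots,m$. For finite sets $S_1,\ldots,S_m$ of real numbers, put $d=\sum_j|S_j|$ and
\[B=\bigcap_{j=1}^m\big(\{X_j=Y_j\}\cup\{X_j\in S_j,\ Y_j\in S_j\}\big).\]
If the $S_j$ can be chosen to make $(8m)^{d/2}P(B^c)$ arbitrarily small, then the exchanges $X_j-Y_j$ do not form a book.
\end{lemma}

\begin{proof}
Let $V$ have the $d$ coordinates
\begin{equation}\label{eq:H}
H_{j,x}=\{X_j=x\}-\{Y_j=x\},\qquad 1\le j\le m,\quad x\in S_j.
\end{equation}
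These have mean $0$, and at most $2m$ of them are nonzero at any state. Take $W$ from Lemma~\ref{lem:repair} with $R=\sqrt{2m}$. On $B$, the sum $F=\sum_j(X_j-Y_j)$ equals $\sum_j\sum_{x\in S_j}xH_{j,x}$. So $WF$ is bounded and has mean $0$. If $F\le Z$ with $Z$ integrable, it follows that $E(WZ)\ge0$. By hypothesis we can let $E(1-W)$ tend to $0$, and dominated convergence gives $E(Z)\ge0$.
\end{proof}

\begin{definition}
For a distribution $\mu$ on the real line, let
\[t_k(\mu)=\min_{|S|\le k}\mu(S^c),\qquad\delta(\mu)=\liminf_{k\to\infty}t_k(\mu)^{1/k}.\]
We call $\mu$ \emph{thin} if $t_k(\mu)^{1/k}\to0$.
\end{definition}

Thus $t_k$ is the probability that remains after the $k$ largest point masses are removed. Applying a function to a random variable cannot increase $t_k$.

\begin{theorem}\label{thm:thin}
On every probability space there is an extension $L$ such that $L(X-Y)=0$ whenever $X$ and $Y$ have the same thin distribution.
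\end{theorem}

\begin{proof}
These exchanges are closed under multiplication by real numbers. Take $m$ of them, with distributions $\mu_1,\ldots,\mu_m$, and let $S_j$ attain $t_k(\mu_j)$. In Lemma~\ref{lem:nobook},
\begin{equation}\label{eq:thin}
(8m)^{d/2}P(B^c)\le2(8m)^{mk/2}\sum_{j=1}^mt_k(\mu_j).
\end{equation}
The right side tends to $0$ as $k\to\infty$. So there is no book, and Lemma~\ref{lem:book} applies.
\end{proof}

For thin distributions, the theorem of Simons (1977) therefore holds with any number of summands.

\begin{corollary}
Suppose that $X_j\sim Y_j$ for $j=1,\ldots,m$ and that these distributions are thin. If $E(\sum_jX_j)$ and $E(\sum_jY_j)$ both exist in $[-\infty,\infty]$, then they are equal.
\end{corollary}

\begin{proof}
The extension in Theorem~\ref{thm:thin} gives the two sums the same value, and it agrees with $E$ on both.
\end{proof}

\begin{example}
Every function of a Poisson variable $N$ has a thin distribution. This includes $X=(-1)^N(N!)^2$, whose positive and negative parts both have infinite mean and for which $xP(|X|>x)\to\infty$.
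\end{example}

\section{The Length of the Shortest Book}\label{sec:book}

Example~\ref{exa:book} shows that geometrically decreasing masses can produce a book. We now identify all distributions that do so when arbitrary payoff functions are allowed, and we find how long the book must be.

\begin{definition}
A \emph{$\mu$-exchange} is a difference $\phi(X)-\phi(Y)$, where $\phi$ is a Borel function and both $X$ and $Y$ have distribution $\mu$. Let $m(\mu)$ be the least length of a book of $\mu$-exchanges, with $m(\mu)=\infty$ if there is none. Different exchanges may use different functions $\phi$.
\end{definition}

We first regroup the masses of $\mu$ so that each group is large.

\begin{lemma}\label{lem:groups}
If $\delta=\delta(\mu)>0$, there are $c>0$ and disjoint Borel sets $G_0,G_1,\ldots$ such that $\mu(G_s)\ge c(\delta/3)^s$ for all $s$.
\end{lemma}

\begin{proof}
If $\mu$ has a nonzero continuous part, split that part into pieces with masses proportional to $2^{-s}$. Otherwise $\mu$ has infinitely many atoms $x_1,x_2,\ldots$, which we list in order of nonincreasing mass. Choose $\theta\in(0,\delta)$ and an integer $q\ge2$ with $\theta^{q/(q-1)}\ge2\delta/3$. There is $c'>0$ such that $t_k(\mu)\ge c'\theta^k$ for all $k\ge0$.

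Let $a_0<a_1<\cdots$ be the positive integers not divisible by $q$. Then $a_s-1\le sq/(q-1)$, and in particular $a_s<2^sq$. Let $G_s$ consist of the $x_i$ for which $i=a_s$ or $i$ is an odd multiple of $2^sq$. These sets are disjoint. The indices in $G_s$ start at $a_s$, and consecutive ones differ by at most $2^{s+1}q$. Since the masses are nonincreasing,
\[2^{s+1}q\,\mu(G_s)\ge t_{a_s-1}(\mu)\ge c'(2\delta/3)^s.\qedhere\]
\end{proof}

The upper bound below uses the fact that $m$ equations with coefficients in $\{-1,0,1\}$ can force ratios of roughly $m^{m/2}$. This is familiar from the work of H{\aa}stad (1994) and Alon and V\~u (1997) on threshold gates. We give a direct construction from Hadamard matrices, which are square matrices with entries $\pm1$ and orthogonal rows.

\begin{theorem}\label{thm:length}
Let $P$ be atomless, let $\mu$ be a distribution on the real line, and put $\delta=\delta(\mu)$.
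\begin{enumerate}
\item If there is a book of $m$ $\mu$-exchanges, then $(8m)^{m/2}\delta\ge1$.
\item If $n\ge2$ is the order of a Hadamard matrix and $n^n\delta\ge3$, then there are $2n$ symmetric $\mu$-exchanges whose sum is the indicator of an event of positive probability.
\item There is an extension under which all $\mu$-exchanges are fair if and only if $\delta=0$. Moreover, uniformly in $\mu$ as $\delta$ tends to $0$ through positive values,
\[m(\mu)=(2+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}.\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, the right side of (\ref{eq:thin}) is at most $2m(8m)^{mk/2}t_k(\mu)$. If $(8m)^{m/2}\delta<1$, this tends to $0$ along a subsequence, and Lemma~\ref{lem:nobook} rules out a book.

For part 2, let $(e_{ij})$ be a Hadamard matrix of order $n$. By changing the signs of columns, assume that $e_{1j}=1$ for all $j$. For small $\eta>0$, choose mutually disjoint events $A_k$ ($k\ge0$) and $B_{s,j}$ ($s\ge0$, $1\le j\le n$) with
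\[P(A_k)=\eta n^{-k},\qquad P(B_{s,j})=\eta\sum_{i=1}^ne_{ij}n^{-sn-i}.\]
The last expression is positive, because its first term outweighs the others, and it is at most $\eta n^{-sn}$. So the prescribed probabilities sum to less than $1$ for small $\eta$, and the events exist because $P$ is atomless. For $1\le i,j\le n$, define
\[H_{s,j}=B_{s,j}-\sum_{i=1}^ne_{ij}A_{sn+i},\qquad
K_{s,i}=A_{sn+i-1}-\sum_{j=1}^ne_{ij}B_{s,j}.\]
Orthogonality of the rows gives
\begin{equation}\label{eq:had}
K_{s,i}+\sum_{j=1}^ne_{ij}H_{s,j}=A_{sn+i-1}-nA_{sn+i}.
\end{equation}
Each $H_{s,j}$ is a tie by the choice of $P(B_{s,j})$. The right side of (\ref{eq:had}) has mean $0$, so each $K_{s,i}$ is also a tie.

Multiply (\ref{eq:had}) by $n^{sn+i-1}$ and sum over $s$ and $i$. Only finitely many terms are nonzero at each state, and the right side telescopes. With $\gamma_{s,j}=\sum_ie_{ij}n^{sn+i-1}$, we obtain
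\begin{equation}\label{eq:tel}
\sum_{i=1}^n\Big(\sum_sn^{sn+i-1}K_{s,i}\Big)+\sum_{j=1}^n\Big(\sum_s\gamma_{s,j}H_{s,j}\Big)=A_0.
\end{equation}
The ties within each pair of parentheses have disjoint supports. By Lemma~\ref{lem:sym}, the $2n$ random variables in parentheses are symmetric.

It remains to show that each of them is a $\mu$-exchange. Each has the form $T=\sum_sc_s(C_s-D_s)$, where the events $C_s,D_s$ are mutually disjoint and
\[P(C_s)=P(D_s)\le(n+1)\eta n^{-sn}\le(n+1)\eta(\delta/3)^s.\]
Take the sets $G_s$ from Lemma~\ref{lem:groups}. If $\eta$ is small enough, then $P(C_s)\le\mu(G_{s+1})$ for all $s$ and $\sum_sP(C_s)<\mu(G_0)$. Hence
\[\nu=\sum_sP(C_s)\big[\mu(\cdot\mid G_{s+1})+\mu(\cdot\mid G_0)\big]\le\mu,\]
and $\nu$ has total mass less than $1$. On an atomless space we can prescribe the conditional distribution of a random variable on each cell of a countable partition. On $C_s$, let $X$ take values in $G_{s+1}$ with conditional distribution $\mu(\cdot\mid G_{s+1})$, and let $Y$ take values in $G_0$ with conditional distribution $\mu(\cdot\mid G_0)$. On $D_s$, reverse these roles. On the remaining event, let $X=Y$ have conditional distribution proportional to $\mu-\nu$. Both $X$ and $Y$ then have distribution $\mu$. If $\phi=c_s$ on $G_{s+1}$ and $\phi=0$ elsewhere, then $T=\phi(X)-\phi(Y)$.

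For part 3, the negatives of the exchanges in part 2 form a book. Hadamard matrices of orders $2$ and $12$ exist, and Kronecker products give every order $2^a12^b$. The first claim now follows from parts 1 and 2 and Lemma~\ref{lem:book}.

Put $\ell=\log(1/\delta)$. Part 1 says that $m\log(8m)\ge2\ell$, so $m(\mu)\ge(2-o(1))\ell/\log\ell$. Since $\log12/\log2$ is irrational, the ratio of consecutive numbers of the form $2^a12^b$ tends to $1$. The least such $n$ with $n\log n\ge\ell+\log3$ is therefore $(1+o(1))\ell/\log\ell$. Part 2 gives $m(\mu)\le2n$.
\end{proof}

The same construction shows that Theorem~\ref{thm:thin} fails at every exponential rate, even with a weaker conclusion.

\begin{corollary}
Let $P$ be atomless and let $\theta>0$. No extension satisfies $L(X)=L(Y)$ for all pairs with a common distribution $\mu$ such that $t_k(\mu)=O(\theta^k)$.
\end{corollary}

\begin{proof}
Each of the $2n$ symmetric random variables in (\ref{eq:tel}) takes at most $2s+1$ values outside an event of probability $O(n^{-sn})$. Its distribution therefore has $t_k=O(n^{-nk/2})$. If $n^{-n/2}\le\theta$, such an extension would give each of them the value $0$. This contradicts $P(A_0)>0$.
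\end{proof}

\section{Geometric Probabilities}\label{sec:geom}

From now on $\Omega=\{1,2,\ldots\}$, every subset is an event, and $p_i=P(\{i\})>0$. Put $\tau_n=\sum_{i>n}p_i$. Such a space may carry too few ties to support a book, even when its distributions are not thin.

Let $\kappa(n)$ be the least number of support points in $[1,2n]$ among all ties whose support meets $[1,n]$. If there is no such tie, let $\kappa(n)=\infty$.

\begin{lemma}\label{lem:count}
If
\[\limsup_{n\to\infty}\frac{\kappa(n)\log(1/\tau_n)}{n}=\infty,\]
then there is an extension under which all exchanges are fair.
\end{lemma}

\begin{proof}
Take $m$ exchanges $X_j-Y_j$. Let $S_j$ consist of the values $X_j(i)$ and $Y_j(i)$ at those states $i\le n$ where they differ. The event $B$ in Lemma~\ref{lem:nobook} contains $[1,n]$. Each of the $d$ random variables in (\ref{eq:H}) is a tie whose support meets $[1,n]$, and each state lies in at most $2m$ of their supports. Counting support points in $[1,2n]$ gives $d\le4mn/\kappa(n)$. Hence
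\[(8m)^{d/2}P(B^c)\le\tau_n\exp\{2m\log(8m)\,n/\kappa(n)\}.\]
The right side is at most $\tau_n^{1/2}$ for infinitely many $n$. Apply Lemmas~\ref{lem:nobook} and~\ref{lem:book}.
\end{proof}

\begin{theorem}\label{thm:geom}
Let $p_i=(1-r)r^{i-1}$, where $0<r<1$.
\begin{enumerate}
\item If $r$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$, then there is an extension under which all exchanges are fair.
\item If $r$ is a root of such a polynomial of degree $d$, then every random variable is a sum of $d+1$ symmetric random variables, and there is no invariant extension.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\tau_n=r^n$, part 1 follows from Lemma~\ref{lem:count} if $\kappa(n)\to\infty$. Suppose instead that $\kappa(n)\le s$ for infinitely many $n$. For each such $n$, take a tie $H$ that attains $\kappa(n)$. Let $i\le n$ be its first support point, and put $a_k^{(n)}=H(i+k)$ for $k\ge0$. Then $a_0^{(n)}\ne0$ and $\sum_ka_k^{(n)}r^k=0$, and at most $s$ of the terms with $k\le n$ are nonzero.

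Pass to a subsequence along which each $a_k^{(n)}$ converges to some $a_k\in\{-1,0,1\}$. Then $a_0\ne0$, at most $s$ of the $a_k$ are nonzero, and $\sum_ka_kr^k=0$ by dominated convergence. This contradicts the assumption on $r$.

For part 2, divide the polynomial by its lowest-order term to get $\sum_{k=0}^da_kr^k=0$ with $a_0=1$. For $i\ge1$, let $H_i$ equal $a_k$ at the state $i+k$ for $0\le k\le d$, and $0$ elsewhere. Each $H_i$ is a tie. Given $X$, define recursively
\[c_i=X(i)-\sum_{k=1}^{\min(d,i-1)}a_kc_{i-k}.\]
Then $X=\sum_ic_iH_i$. Ties whose indices are congruent modulo $d+1$ have disjoint supports, so $X$ is a sum of $d+1$ symmetric random variables. Take $X=1$ and apply Lemma~\ref{lem:sym}.
\end{proof}

\begin{example}
Part 1 covers every transcendental $r$ and, by the rational root theorem, every rational $r$. In particular, it covers the probabilities $2^{-i}$ in Example~1 of Schervish et al.\ (2013). For $r=(\sqrt5-1)/2$, the constant $1$ is a sum of three symmetric random variables.

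The countable set of ratios in part 2 is dense in $[1/2,1]$. Indeed, each $r\in(1/2,1)$ has a greedy expansion $1=\sum_{k\ge1}a_kr^k$ with $a_k\in\{0,1\}$. The polynomials $1-\sum_{k=1}^Na_kx^k$ have roots that converge to $r$.
\end{example}

One can ask for more than invariance. Say that $X$ \emph{dominates} $Y$ if $P(X>t)\ge P(Y>t)$ for all $t$. The boundary for respecting this order is the condition $p_i\ge\tau_i$, which goes back to Kakeya's (1914) study of sums of subseries.

\begin{proposition}\label{pro:dom}
Let $p_i=(1-r)r^{i-1}$. There is an extension such that $L(X)\ge L(Y)$ whenever $X$ dominates $Y$ if and only if $r\le1/2$.
\end{proposition}

\begin{proof}
For the ``if'' direction, put $E_n(X)=\sum_{i\le n}p_iX(i)$. Let $L(X)$ be the limit of $E_n(X)$ in $[-\infty,\infty]$ along a fixed nonprincipal ultrafilter. This is an extension. Suppose that $X$ dominates $Y$, and put $D_t=\{X>t\}-\{Y>t\}$. Then $E(D_t)\ge0$, so $E_n(D_t)\ge-\tau_n$, and
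\[E_n(X)-E_n(Y)=\int_{-\infty}^\infty E_n(D_t)\,dt.\]
Since $p_i\ge\tau_i$, we have $E_n(D_t)\ge0$ unless the first nonzero value of $D_t$ is $-1$. If that value occurs at $i$, then $E(D_t)\ge0$ forces $D_t=1$ at all later states. In that case $i$ is the last state at which $X<Y$, and $X(i)\le t<Y(i)$. So the exceptional $t$ lie in one bounded interval. It follows that $E_n(X)\ge E_n(Y)-O(\tau_n)$, and $L(X)\ge L(Y)$.

For the ``only if'' direction, let $r>1/2$ and choose $d$ with $r+\cdots+r^d\ge1$. For $e=0,\ldots,d$, put
\[T_e=\sum_{i\equiv e\ (\mathrm{mod}\ d+1)}2^i\big(\{i+1,\ldots,i+d\}-\{i\}\big).\]
Then $P(T_e=x)\ge P(T_e=-x)$ for all $x>0$, so $T_e$ dominates $-T_e$. This would force $L(T_e)\ge0$ for every $e$. But $\sum_eT_e(i)\le-2^i+\sum_{k=1}^{i-1}2^k=-2$ at every state $i$.
\end{proof}

\section{Slowly Decreasing Probabilities}\label{sec:slow}

The failures in Theorem~\ref{thm:geom} come from exact algebraic relations. If the probabilities decrease slowly enough, no such relation is needed, because ties can be built by successive approximation.

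\begin{lemma}\label{lem:build}
Let $p_i$ be proportional to $q_i>0$. Let either $\lambda_k=1$ for all $k\ge2$ or $\lambda_k=\lceil(\log_2k)/4\rceil$ for all $k\ge2$, and put $b_k=4^{\lambda_k-1}$. Divide $[2^{-k},2^{1-k})$ into $b_k$ half-open intervals of equal length, called the \emph{bins of level $k$}. Suppose that, for some $c>0$ and all large $k$, each bin of level $k$ contains $q_i$ for at least $ck/(\lambda_kb_k)$ states $i$. Then there is no invariant extension.
\end{lemma}

\begin{proof}
Since $b_k\le\sqrt k$, we have $ck/(\lambda_kb_k)\to\infty$. For $k\ge k_0$, select exactly $\lceil ck/(\lambda_kb_k)\rceil\ge8$ states from each bin of level $k$. Let $I_k$ be the set of selected states and let $w_k=|I_k|$. For large $k_0$, we have $ck/\lambda_k\le w_k\le2ck/\lambda_k$, and hence $w_k\le4w_{k+1}$. Choose an integer $D$, and then enlarge $k_0$, so that $w_k\ge D$ and
\begin{equation}\label{eq:budget}
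(17+20/c)\,w_k/D+29<w_k/8\qquad(k\ge k_0).
\end{equation}
Split $I_k$ into nonempty sets $I_{k,1},\ldots,I_{k,D}$, each of size at most $w_k/D+1$.

Fix $a\in\{1,\ldots,D\}$ and $e\in\{0,\ldots,D-1\}$. For all $k\ge k_0$ of the form $jD+e$, we will construct ties $H_{k,a}$ with disjoint supports. The tie $H_{k,a}$ will equal $1$ on $I_{k,a}$, and the rest of its support will lie in $\bigcup_{l>k}I_l$. We assign signs to states one level at a time. The \emph{error} $\rho$ of an unfinished tie $H$ is the sum of $q_iH(i)$ over the states assigned to it so far.

The first step is to describe a \emph{correction at level $l$}. Assume for now that the total demand for states of $I_l$ is less than $w_l/8$. While $|\rho|>2^{-l}$, give an unused state of $I_l$ the sign opposite to that of $\rho$. After at most $2^l|\rho|$ such assignments, where $\rho$ is the initial error, the error has absolute value at most $2^{-l}$.

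By symmetry, suppose that the error now satisfies $0\le\rho\le2^{-l}$. Let $\Delta=2^{-l}/b_l$ be the length of a bin, and let $h=\lfloor\rho/(2\Delta)\rfloor\le b_l/2$. There are at least $b_l/2$ pairs of bins in which the second lies $h$ places above the first. (The two coincide if $h=0$.) Fewer than $b_l/4$ bins have had more than half of their selected states used, and each bin lies in at most two pairs. So in some pair each bin has at least four unused states. Using four distinct unused states, assign $+1$ to two from the first bin and $-1$ to two from the second. The new error is within $2\Delta$ of $\rho-2h\Delta\in[0,2\Delta)$.

Thus a correction that starts from error $\rho$ uses at most $2^l|\rho|+4$ states. It leaves an error of absolute value at most
\begin{equation}\label{eq:error}
4\Delta=16\cdot2^{-l-2\lambda_l}.
\end{equation}

The second step is to schedule the corrections. At each level $l=k_0,k_0+1,\ldots$, do the following.
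\begin{enumerate}
\item If $l\equiv e\pmod D$, start $H_{l,a}$ by assigning $+1$ to the states of $I_{l,a}$.
\item If a tie was started at level $l-1$, correct it.
\item Correct each tie that was started at a level $jD+e<l-1$ with $j\equiv l\pmod{\lambda_l}$.
\end{enumerate}
For large $k_0$, the levels $l+1,\ldots,l+2\lambda_l$ include either $\lambda_l$ consecutive levels with modulus $\lambda_l$ or $\lambda_l+1$ consecutive levels with modulus $\lambda_l+1$. So a tie corrected at level $l$ is corrected again by level $l+2\lambda_l$. By (\ref{eq:error}), each correction in item 3 uses at most $20$ states. The correction in item 2 starts from an error of at most $(w_{l-1}/D+1)2^{2-l}$. With $w_{k_0-1}=0$, the total demand at level $l$ is therefore at most
\[\Big(\frac{w_l}D+1\Big)+\Big(\frac{4w_{l-1}}D+8\Big)+20\Big(\frac l{D\lambda_l}+1\Big)\le\Big(17+\frac{20}c\Big)\frac{w_l}D+29.\]
By (\ref{eq:budget}) and induction on $l$, every correction can be carried out. Set $H_{k,a}=0$ at the states never assigned to it. Its errors tend to $0$ and $\sum_iq_i<\infty$, so it is a tie.

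The last step is to combine the ties. Carry out the construction separately for each of the $D^2$ pairs $(a,e)$. The sum $Q_k=\sum_aH_{k,a}$ equals $1$ on $I_k$ and vanishes outside $\bigcup_{l\ge k}I_l$. Define recursively
\[c_k=1+\max_{i\in I_k}\Big|\sum_{k_0\le l<k}c_lQ_l(i)\Big|.\]
Then $F=\sum_kc_kQ_k$ is a finite sum at each state. It is at least $1$ on $\bigcup_kI_k$ and is $0$ elsewhere. Grouping its terms by $(a,e)$ expresses $F$ as a sum of $D^2$ symmetric random variables. Apply Lemma~\ref{lem:sym}.
\end{proof}

We can now locate the critical rate of decay.

\begin{theorem}\label{thm:slow}
Let $g:[0,\infty)\to[0,\infty)$ be increasing and concave, with $\sum_i2^{-g(i)}<\infty$. Let $p_i$ be proportional to $q_i=u_i2^{-g(i)}$, where $u_i\in[2,3]$. In parts 2 and 3, let the $u_i$ be independent and uniform on $[2,3]$.
\begin{enumerate}
\item If $g(n)=O(\sqrt n)$, then for every choice of the $u_i$ there is no invariant extension.
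\item If $g(n)=O(\sqrt{n\log n})$, then almost surely there is no invariant extension.
\item If $\limsup_{n\to\infty}g(n)/\sqrt{n\log n}=\infty$ and $\liminf_{x\to\infty}g(2x)/g(x)>1$, then almost surely there is an extension under which all exchanges are fair.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $c$ for positive constants that may change from line to line. Fix $\alpha>0$. For large $y$, choose $z$ with $g(z)=y$. Concavity and $g(0)\ge0$ make $g(x)/x$ nonincreasing, so $g(z+\alpha z/y)\le y+\alpha$. Hence at least $\alpha z/y-1$ states satisfy
\begin{equation}\label{eq:window}
y\le g(i)\le y+\alpha.
\end{equation}
In part 1 we have $z\ge cy^2$, so there are at least $cy$ such states. In part 2 we have $z\ge cy^2/\log y$, so there are at least $cy/\log y$.

For part 1, the inequalities $k+2/3\le g(i)\le k+1$ imply $2^{-k}\le q_i<2^{1-k}$. At least $ck$ states satisfy them for large $k$. Apply Lemma~\ref{lem:build} with $\lambda_k=1$.

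For part 2, take $\lambda_k=\lceil(\log_2k)/4\rceil$, and let $[x,x+\Delta)$ be a bin of level $k$. For large $k$ we have $\Delta\le x/4$. By the count for (\ref{eq:window}), at least $ck/\log k$ states satisfy $5x/12\le2^{-g(i)}\le x/2$. For each of them the range of $q_i$ contains the bin, and $q_i$ falls in the bin with probability $\Delta2^{g(i)}\ge1/b_k$. These events are independent, and the expected number that occur is at least
\[\frac{ck}{b_k\log k}\ge\frac{c\sqrt k}{\log k}.\]
By Chernoff's bound, the probability that fewer than half the expected number occur is at most $\exp(-c\sqrt k/\log k)$. The sum of these bounds over all bins and levels is finite. By the Borel--Cantelli lemma, the hypothesis of Lemma~\ref{lem:build} holds almost surely.

For part 3, choose $\gamma>0$ such that $g(2x)\ge(1+2\gamma)g(x)$ for all large $x$. Then $g$ grows at least as fast as some positive power of $x$. For large $n$,
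\begin{equation}\label{eq:tail}
\sum_{i>n}q_i\le3\sum_{j\ge0}2^jn\,2^{-(1+2\gamma j)g(n)}\le6n\,2^{-g(n)}.
\end{equation}
In particular, $\log(1/\tau_n)\ge cg(n)$ for large $n$.

Let $s_n=\lfloor\gamma g(n)/\log_2(4n+1)\rfloor$. Consider the vectors $h\in\{-1,0,1\}^{2n}$ that have at most $s_n$ nonzero coordinates, at least one of which has index at most $n$. There are at most $(4n+1)^{s_n}\le2^{\gamma g(n)}$ of them. If $\kappa(n)\le s_n$, one of these vectors is the restriction of a tie. By (\ref{eq:tail}), it satisfies
\begin{equation}\label{eq:small}
\Big|\sum_{i=1}^{2n}h_iq_i\Big|\le12n\,2^{-g(2n)}.
\end{equation}

Fix one of the vectors $h$ and an index $i\le n$ with $h_i\ne0$. Given the other $q_j$, the number $q_i$ is uniform on an interval of length at least $2^{-g(n)}$. So (\ref{eq:small}) has probability at most
\[24n\,2^{g(n)-g(2n)}\le24n\,2^{-2\gamma g(n)}.\]
The probability that it holds for at least one of the vectors is at most $24n\,2^{-\gamma g(n)}$, which is summable in $n$. Almost surely, then, $\kappa(n)\ge s_n+1$ for all large $n$, and
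\[\frac{\kappa(n)\log(1/\tau_n)}n\ge\frac{c\,g(n)^2}{n\log n}.\]
The right side is unbounded, so Lemma~\ref{lem:count} applies.
\end{proof}

\begin{example}
Let $p_i$ be proportional to $u_i2^{-i^\alpha}$, where $0<\alpha\le1$. If $\alpha\le1/2$, there is no invariant extension for any choice of $u_i\in[2,3]$. If $\alpha>1/2$, there is one for almost every choice. Part 1 also rules out an invariant extension when $p_i$ is proportional to $i^{-\beta}$ with $\beta>1$. To see this, take $g(x)=\beta\log_2(1+x)$ and note that its proof needs $u_i\in[2,3]$ only for large $i$.
\end{example}

\section{Discussion}

We have asked when the Fundamental Theorem of Prevision can produce an expectation that respects equality in distribution. For thin distributions it always can, with no condition on the sizes of the values. On an atomless space, all $\mu$-exchanges can be made fair exactly when $\delta(\mu)=0$. The lower bound on the length of a book is asymptotically attained, including its leading constant. On a countable space, a single extension can sometimes make every exchange fair. For geometric probabilities this depends on an algebraic property of the ratio. For the random probabilities of Theorem~\ref{thm:slow}, under its regularity conditions, it depends on whether $\log(1/p_n)/\sqrt{n\log n}$ is unbounded.

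Some cases remain open. Theorem~\ref{thm:length} allows all payoff functions, and it does not say which individual payoff distributions admit a book. We also have no explicit criterion that covers every probability on a countable space. In particular, we do not know whether there is an invariant extension when $p_i$ is exactly proportional to $2^{-i^\alpha}$ with $1/2<\alpha<1$.

\end{document}
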